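# λ-Colorable Subgraphs and Colorings of Unit Disk Graphs: Inapproximability and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem **Maximum-Weighted λ-Colorable Subgraph (λ-MWCS)** asks for the heaviest union of λ independent sets in a vertex-weighted graph. Wan et al. asked whether and when it can be approximated as well as **Maximum-Weighted Independent Set (MWIS)**. We answer this question for unit disk graphs, where **MWIS** has a polynomial-time approximation scheme (PTAS). When λ is part of the input, **λ-MWCS** has no PTAS unless P = NP, even in a strip of any fixed width above $\sqrt3/2$. At width $\sqrt3/2$ the problem is known to be polynomial. We give a PTAS for $\lambda=O(\log n)$, and show that under Gap-ETH this range cannot be enlarged. We also prove that there is an absolute constant $\delta>0$ such that, for every *fixed* $\lambda\ge3$, it is NP-hard to color a λ-colorable unit disk graph with at most $(1+\delta)\lambda$ colors. Hence coloring unit disk graphs has no asymptotic PTAS unless P = NP. The results carry over to wireless link scheduling with uniform interference radii.

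**Keywords:** Coloring, unit disk graph, channel assignment, hardness of approximation.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with positive vertex weights. A set $F\subseteq V$ is *λ-colorable* if it is a union of at most λ independent sets. The problem **λ-MWCS** seeks a λ-colorable set of largest weight, and **MWIS** is the case $\lambda=1$. We write $\chi(G)$ and $\chi_f(G)$ for the chromatic number and the fractional chromatic number. In a *unit disk graph* (UDG), the vertices are points of the plane, and two points are adjacent when their distance is at most 1. A UDG is always given by the rational coordinates of its points.

Wan, Yuan, Mao, Wang and Wang [21], motivated by multi-channel wireless networks, asked whether and when **λ-MWCS** can be approximated within the same factor as **MWIS**. Given an ordering in which no vertex has more than β independent earlier neighbors, they matched the classical factor β for all $\lambda\le\beta$. They also solved **λ-MWCS** exactly in cocomparability graphs. For UDGs, the basic conflict graphs of wireless networks, the following is known.

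- **MWIS** has a PTAS (see [7]). The greedy framework of [3] turns it into an $(e/(e-1)+\varepsilon)$-approximation for **λ-MWCS**.
- A UDG in a strip of width at most $\sqrt3/2$ is a cocomparability graph (see [13]), so the exact algorithm of [21] applies to it.
- Deciding λ-colorability is NP-hard for $\lambda=3$ [5] and for every fixed $\lambda\ge3$ [13]. Running-time lower bounds for exact coloring with many colors appear in [4].
- The long-standing factor 3 for coloring [16] was recently lowered to 2.05 by da Fonseca and Dutta [9]. For bounded clique number, a coloring with at most $2\chi(G)$ colors can be found in polynomial time (see [9]).

To our knowledge, the existing reductions separate λ colors only from $\lambda+1$ colors. This excludes a ratio below $4/3$ because of the case $\lambda=3$, but the gap vanishes as λ grows. Two questions therefore remain. Does **λ-MWCS** in UDGs have a PTAS for all λ? Does coloring have an *asymptotic PTAS*, that is, can $(1+\varepsilon)\chi(G)+O_\varepsilon(1)$ colors be achieved in polynomial time for every fixed $\varepsilon>0$?

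We show that both answers are negative unless P = NP, and we locate two thresholds for the first question.

- **The width threshold is $\sqrt3/2$** (Theorem 1). For every fixed $h>\sqrt3/2$, with λ part of the input, **λ-MWCS** is NP-hard to approximate within some absolute constant factor in a $4\times h$ rectangle. The instances have unit weights and independence number at most 8.
- **Coloring has a linear gap for every fixed number of colors** (Theorem 3). There is an absolute $\delta>0$ such that, for every fixed $\lambda\ge3$, it is NP-hard to distinguish UDGs with $\chi\le\lambda$ from UDGs with $\chi>(1+\delta)\lambda$.
- **The color threshold is $\log n$** (Theorems 4 and 5). **λ-MWCS** in UDGs has a PTAS when $\lambda=O(\log n)$. Under the Gap Exponential Time Hypothesis (Gap-ETH), it has none when the bound on λ grows faster.

We also obtain, unconditionally, UDGs with arbitrarily large $\chi_f$ and $\chi\ge\frac{384}{383}\chi_f$ (Theorem 2). All the gaps are small constants, and we do not determine the best approximation ratios.

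The reductions place small cliques at distance exactly 1, so that non-adjacency between two cliques becomes a linear inequality. This device is known from exact lower bounds [17, 4]. The difficulty in obtaining a gap is that equalities forced by counting colors fail once spare colors are available. We instead arrange the inequalities so that they add up to an identity, which constrains each color class separately. This is the self-stress principle of tensegrity frameworks [19].

For fixed λ there is a second difficulty. Information must travel arbitrarily far, while spare colors may corrupt a constant fraction of it at every step. We restore it at every step with an expander, in the spirit of [18].

Section 2 gives the common geometric tool. Sections 3 and 4 present the reductions in a strip and on a grid. Section 5 treats logarithmically many colors, and Section 6 translates the results to wireless link scheduling.

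## 2 Preliminaries

A *frame* is a finite set of points in the plane, called *joints*, with pairwise distances at least 1. A pair of joints at distance exactly 1 is a *strut*. Fix $g\in(0,1]$ such that all other pairs are at distance at least $1+g$.

To each joint we attach a finite set of vertices, called its *cluster*. Each vertex $v$ has a *displacement* $\xi_v\in\mathbb R^2$ of length at most $M$, where $M\ge1$. For a strut $PQ$, a vertex $u$ at $P$ and a vertex $v$ at $Q$, put
$$\Delta(u,v)=\langle \xi_v-\xi_u,\;Q-P\rangle .$$
The displacements are *admissible* if no such number lies in the open interval $(-1,0)$. In the *frame graph*, each cluster is a clique, two vertices $u,v$ at the ends of a strut are adjacent exactly when $\Delta(u,v)<0$, and there are no other edges.

**Lemma 1.** *Suppose that the displacements are admissible and $0<\eta\le g/(20M^2)$. Place each vertex $v$ of the cluster of $P$ at $(1+\eta/2)P+\eta\xi_v$. The resulting UDG is the frame graph, and it is unchanged if each point is moved by less than $\eta/8$.*

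*Proof.* Two points of one cluster are at distance at most $2\eta M\le g/10$. Two points whose joints are distinct and do not form a strut are at distance at least $1+9g/10$. For $u,v$ at the ends of a strut $PQ$, the squared distance is
$$1+\eta\,(1+2\Delta(u,v))+\eta^2\left|\tfrac12(Q-P)+\xi_v-\xi_u\right|^2 .$$
The last term lies between $0$ and $\eta^2(5M/2)^2\le\eta/2$. So the squared distance is at least $1+\eta$ if $\Delta(u,v)\ge0$, and at most $1-\eta/2$ if $\Delta(u,v)\le-1$. In every case the distance is on the required side of 1 and differs from 1 by at least $\eta/4$. □

By the last assertion, the points may be taken distinct and rational, and we will not mention this rounding again. A *transversal* of a set of joints is an independent set consisting of one vertex from each of their clusters.

By a *formula* we mean a 3-CNF formula with $m$ clauses, in which each clause has three distinct variables and each variable occurs in between 1 and $D$ clauses. The PCP theorem [2] has the following form (see [8]). For some constants $D$ and $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates more than $\varepsilon_0m$ clauses.

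We use Gap-ETH [6, 15] only in Theorem 5, in the following form. For some constants $D$ and $\varepsilon_0,\gamma_0>0$, this distinction cannot be made in time $O(2^{\gamma_0m})$. This follows from the usual statement for sparse formulas by the linear-size occurrence reduction of [18].

## 3 Strip-Based Reduction

Fix $h>\sqrt3/2$. For a small angle $\theta>0$ with rational sine and cosine, let
$$S=(0,0),\quad T=\left(\tfrac12,\tfrac{\sqrt3}2\right),\quad A_1=(-\cos\theta,-\sin\theta),\quad B_1=(\cos\theta,-\sin\theta).$$
Put $A_3=T-B_1$ and $B_3=T-A_1$. Of the two points at distance 1 from both $A_1$ and $A_3$, let $A_2$ be the left one, and put $B_2=T-A_2$. The reflection $P\mapsto T-P$ exchanges $S$ with $T$, and $A_k$ with $B_{4-k}$.

**Lemma 2.** *For sufficiently small θ, these eight points form a frame in the interior of a $4\times h$ rectangle, with the following properties.*

1. *The struts are $ST$ and the edges of the paths $SA_1A_2A_3T$ and $SB_1B_2B_3T$.*
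2. *At each $A_k$ and each $B_k$, the two struts are not parallel.*
3. *There are $\omega_0,\omega_A,\omega_B\in(0,1]$ with $\omega_0T+\omega_AA_1+\omega_BB_1=0$.*

*Proof.* At $\theta=0$, the points $A_2,A_1,A_3,S,T,B_1,B_3,B_2$ are the consecutive vertices of a row of unit equilateral triangles. They span a $\frac72\times\frac{\sqrt3}2$ rectangle. Thirteen pairs are at distance 1, and all others are at distance at least $\sqrt3$. The thirteen pairs are the nine listed ones, $A_1A_3$, $SA_3$, and the reflections of these last two. For small $\theta>0$, the nine listed pairs keep distance 1, while
$$|A_1A_3|^2=\tfrac14+\left(\tfrac{\sqrt3}2+2\sin\theta\right)^2>1,\qquad |SA_3|^2=2-\cos\theta+\sqrt3\sin\theta>1 .$$
Property 1 and the claim about the rectangle follow by continuity.

Property 2 holds at $A_1$ and $A_2$ already for $\theta=0$. For $\theta>0$, the segment $A_1A_3$ has inclination above $60^\circ$, and the isosceles triangle $A_1A_2A_3$ has base angles below $60^\circ$. Hence $A_2A_3$ has positive slope, whereas $A_3T$ has negative slope. This settles $A_3$, and the joints $B_k$ follow by reflection.

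With $\omega_0=1$, the equation in Property 3 reads
$$(\omega_A+\omega_B)\sin\theta=\sqrt3/2,\qquad(\omega_A-\omega_B)\cos\theta=1/2 .$$
Its solution is positive for small θ. Divide the three numbers by their maximum. □

Give the strut $ST$ the weight $\omega_0$, the struts $SA_1,TB_3$ the weight $\omega_A$, the struts $SB_1,TA_3$ the weight $\omega_B$, and the other struts the weight 1. The *load* of a vertex $u$ at $P$ on a strut $PQ$ of weight ω is $\omega\langle\xi_u,Q-P\rangle$. For $v$ at $Q$, the loads of $u$ and $v$ on $PQ$ sum to $-\omega\Delta(u,v)$. Thus integer loads give admissible displacements, and $u,v$ are non-adjacent exactly when their loads sum to at most 0.

By Property 2, the two loads of a vertex at $A_k$ or $B_k$ can be prescribed freely. By Property 3, the three loads of a vertex at $S$ or $T$ can be any numbers with sum 0. We may therefore specify each vertex by a pair of integers.

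- A vertex $(a,b)$ at $S$ has loads $a,\ b,\ -a-b$ towards $A_1,B_1,T$.
- A vertex $(a',b')$ at $T$ has loads $-a',\ -b',\ a'+b'$ towards $A_3,B_3,S$.
- A vertex $(p,q)$ at $A_k$ or $B_k$ has load $-p$ towards the previous joint of its path from $S$ to $T$, and load $q$ towards the next joint.

An *A-slot* $(p,q)$ consists of three new vertices $(p,p),(p,q),(q,q)$ at $A_1,A_2,A_3$ respectively. *B-slots* are defined in the same way. Every vertex at $A_k$ or $B_k$ will belong to a slot.

A pair formed by $(a,b)$ at $S$ and $(a',b')$ at $T$ *fits* the A-slot $(p,q)$ if $a\le p$ and $q\le a'$. It fits the B-slot $(p,q)$ if $b\le p$ and $q\le b'$. The two vertices of the pair are non-adjacent exactly when
$$a'+b'\le a+b. \tag{1}$$
In this section, a transversal always refers to all eight joints. It *uses* the slots containing its vertices at $A_2$ and $B_2$. Disjoint transversals use distinct slots.

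Now let φ be a formula with variables $x_i$ and clauses $C_j$, and put $K=D+3$. Number the $d_i$ occurrences of $x_i$ by $o=0,\dots,d_i-1$. The frame graph $G_\varphi$ has the following vertices.

- Suppose that occurrence $o$ of $x_i$ lies in $C_j$, and that its literal is true when $x_i=\nu$. For $\sigma,\tau\in\{0,1\}$, this occurrence has the vertices
$$u_\sigma=\big(Ki+2+((o+\sigma)\bmod d_i),\ Kj+(\sigma\oplus\nu)\big)\ \text{ at } S,\qquad v_\tau=(Ki+\tau,\ Kj+\tau)\ \text{ at } T .$$
- The variable $x_i$ has the $2d_i$ A-slots $(Ki+2+l,\ Ki+\tau)$, where $0\le l<d_i$ and $\tau\in\{0,1\}$.
- The clause $C_j$ has six B-slots $(Kj+p,\ Kj+q)$, two for each *type* $(p,q)\in\{(0,0),(1,1),(1,0)\}$.

Each cluster has exactly $\lambda:=6m$ vertices. The displacements have length $O_h(m)$. By Lemmas 1 and 2, $G_\varphi$ can be realized in polynomial time as a UDG in a $4\times h$ rectangle.

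The *type* of the pair $(u_\sigma,v_\tau)$ is $(\sigma\oplus\nu,\tau)$. The slots of its clause that it fits are as follows.

| Type of the pair | Types of the slots it fits |
|---|---|
| $(0,0)$ | $(0,0),(1,0)$ |
| $(1,1)$ | $(1,1),(1,0)$ |
| $(0,1)$ | all three |
| $(1,0)$ | $(1,0)$ only |

**Lemma 3.** *In every transversal, the vertices at $S$ and $T$ belong to the same occurrence. The slots used belong to the variable and the clause of that occurrence, and the pair fits both. Conversely, a pair from one occurrence, together with an A-slot and a B-slot that it fits, forms a transversal.*

*Proof.* Let a transversal contain $(a,b)$ at $S$ and $(a',b')$ at $T$, and let it use the A-slot $(p,q)$. Its vertices at $A_1$ and $A_3$ have the forms $(p_1,p_1)$ and $(q_3,q_3)$. Independence gives $a\le p_1\le p$ and $q\le q_3\le a'$. So the pair fits the A-slot, and likewise the B-slot.

Let the vertex at $S$, the A-slot and the vertex at $T$ belong to the variables with indices $i,i'',i'$. Dividing $a\le p$ and $q\le a'$ by $K$ and rounding down gives $i\le i''\le i'$. The corresponding clause indices satisfy $j\le j''\le j'$. On the other hand, (1) gives
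$$K(i'+j')\le K(i+j)+D+2,$$
so $i'+j'\le i+j$. Hence $i=i''=i'$ and $j=j''=j'$. A variable occurs at most once in a clause, so the two occurrences coincide.

For the converse, only (1) needs checking. It holds because $a'+b'\le K(i+j)+2\le a+b$. □

For $x\in\{0,1\}$, the *$x$-pairs* of an occurrence are $(u_x,v_0)$ and $(u_{1-x},v_1)$. They have types $(0,0),(1,1)$ if the value $x$ makes the literal true, and types $(1,0),(0,1)$ otherwise.

**Lemma 4.** *If φ is satisfiable, then $G_\varphi$ is λ-colorable.*

*Proof.* Fix a satisfying assignment. For each occurrence take its $x$-pairs, where $x$ is the value of its variable. Give each pair the A-slot $(a,a')$. For a fixed variable and a fixed τ, all these pairs have the same σ, so every A-slot is given out exactly once.

In each clause, give one true literal two slots of types $(0,0),(1,1)$. Give the second literal slots of types $(1,0),(0,0)$, and the third literal slots of types $(1,0),(1,1)$. By the table, the two pairs of each literal can be matched to its two slots, whatever the truth values of the second and third literals. Lemma 3 now gives a partition of $G_\varphi$ into λ transversals. □

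**Lemma 5.** *Suppose that $G_\varphi$ has a λ-colorable set of $8\lambda-y$ vertices. Then there are an assignment and a set of at most $y$ variables such that every violated clause contains one of these variables.*

*Proof.* Each color class has at most 8 vertices, so at least $\lambda-y$ classes are transversals. Call a variable *good* if all its vertices at $S$ lie in these transversals. At most $y$ variables are not good.

Let $x_i$ be good. By Lemma 3, its $2d_i$ transversals contain all its vertices at $T$ and use all its A-slots. The values $a$ of its vertices at $S$ form the same multiset as the values $p$ of its slots. Since $a\le p$ in each transversal, equality holds in each. In the same way, $q=a'$ in each.

For occurrence $o$, let $u_{\sigma_o}$ be the vertex in the transversal of $v_0$. These $d_i$ transversals use distinct slots with $q=Ki$, so the residues $(o+\sigma_o)\bmod d_i$ are distinct. If the $\sigma_o$ were not all equal, some $o$ would have $\sigma_o=1$ and $\sigma_{o+1}=0$, with indices modulo $d_i$, and two residues would coincide. So they have a common value $x$, which we assign to $x_i$. The transversals of $x_i$ then contain precisely the $x$-pairs of its occurrences.

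Assign the other variables arbitrarily. A violated clause with three good variables would yield three pairs of type $(1,0)$ using three distinct slots of that clause. Only two of its slots fit such a pair. □

If every assignment violates more than $\varepsilon_0m$ clauses, Lemma 5 forces $y>\varepsilon_0m/D$. Since $n=48m$, Lemmas 4 and 5 give the following theorem with $\delta_1=\varepsilon_0/(48D)$.

**Theorem 1.** *There is an absolute constant $\delta_1>0$ such that the following is NP-hard for every fixed $h>\sqrt3/2$. Given λ and an $n$-vertex UDG $G$ in a $4\times h$ rectangle, with independence number at most 8, distinguish between these two cases:*

- *$G$ is λ-colorable;*
- *every λ-colorable set of $G$ has fewer than $(1-\delta_1)n$ vertices.*

The width is best possible unless P = NP. In a horizontal strip of width $\sqrt3/2$, non-adjacent points differ by more than $1/2$ in abscissa. Non-adjacency is therefore transitive from left to right, and the exact algorithm of [21] applies.

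The same graphs separate $\chi$ from $\chi_f$ without any complexity assumption.

**Theorem 2.** *For every fixed $h>\sqrt3/2$ and every positive multiple λ of 48, there is a UDG in a $4\times h$ rectangle with $\chi_f=\lambda$ and $\chi\ge\frac{384}{383}\lambda$.*

*Proof.* For any formula φ, take all four pairs of every occurrence, and give each the A-slot $(a,a')$. Every A-slot is given out twice. Each clause has three pairs of each type. For each of the three slot types, take the three pairs of that type and one pair of type $(0,1)$, and split these four pairs evenly between the two slots of that type. We obtain $2\lambda$ transversals covering every vertex twice. Since a cluster is a clique of size λ, we have $\chi_f(G_\varphi)=\lambda$.

Let φ consist of $r$ variable-disjoint copies of the eight clauses on three variables. Then $\lambda=48r$ and $n=384r$. Every assignment violates a clause in each copy, so by Lemma 5 every λ-colorable set misses at least $r$ vertices. The λ largest classes of an optimal coloring cover at least $n\lambda/\chi$ vertices. Hence $\lambda/\chi\le383/384$. □

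## 4 Grid-Based Reduction

For fixed λ, coloring in a strip of bounded width is polynomial by dynamic programming (see [9]), so a different construction is needed. We first suppose that $\lambda=3k$.

The frame will be a subset of $\mathbb Z^2$. Every cluster has λ vertices with *labels* $t\in\Sigma=\{1,\dots,\lambda\}$. All displacements $(X,Y)$ are integral with $|X|,|Y|\le\lambda$, so they are admissible. A choice of one vertex per joint is independent exactly when $X$ is nondecreasing from left to right on each horizontal strut, and $Y$ is nondecreasing upwards on each vertical strut. We use two gadgets.

- A *ring* is the set of integer points on the boundary of an axis-parallel rectangle with integer corners and sides of length at least 2. The vertex with label $t$ has $X=t$ on the bottom side, $Y=t$ on the right side, $X=-t$ on the top side, and $Y=-t$ on the left side. Away from the corners, the coordinate normal to the side is still free.
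- Let $f,f':\Sigma\to\{-\lambda,\dots,\lambda\}$. A horizontal *$(f,f')$-bridge* is a row of consecutive joints from a non-corner joint on the right side of one ring to a non-corner joint on the left side of another. The vertex with label $t$ has $X=f'(t)$ at the last joint, and $X=f(t)$ at all the other joints. Vertical bridges run upwards and use $Y$ in the same way.

Coordinates that are never specified are 0.

**Lemma 6.** *A choice of one vertex at each joint of a ring is independent exactly when all the labels are equal. Transversals of two rings, with labels $t$ and $t'$, extend across an $(f,f')$-bridge from the first to the second exactly when $f(t)\le f'(t')$. In that case the label $t$ can be used at all interior joints of the bridge.*

*Proof.* On a ring, independence says that the label never decreases as we go counterclockwise, which holds exactly when it is constant. On a bridge, independence is a chain of inequalities from $f(t)$ to $f'(t')$. If the interior labels equal $t$, all but the last of these are equalities. □

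Call a relation $R\subseteq\Sigma\times\Sigma$ *thin* if each label has at most two partners as a first coordinate and at most two as a second coordinate. The next lemma shows that six bridges enforce any thin relation. It is an elementary case of the fact that orders of bounded degree have bounded dimension (see [11]).

**Lemma 7.** *For every thin relation $R$, there are functions $f_j,f'_j:\Sigma\to\{-\lambda,\dots,\lambda\}$, $1\le j\le6$, such that $(t,t')\in R$ exactly when $f_j(t)\le f'_j(t')$ for all $j$.*

*Proof.* Each first coordinate shares a partner with at most two others. So Σ can be partitioned greedily into $\Sigma_1,\Sigma_2,\Sigma_3$ such that every $t'$ has at most one partner in each part. Let $p_j(t')$ be its partner in $\Sigma_j$, or 0 if there is none. For $j=1,2,3$, put $f'_j=p_j$, $f'_{j+3}=-p_j$, and
$$\big(f_j(t),f_{j+3}(t)\big)=\begin{cases}(t,-t)&\text{if } t\in\Sigma_j,\\(0,-\lambda)&\text{otherwise.}\end{cases}$$
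Inequalities $j$ and $j+3$ hold automatically if $t\notin\Sigma_j$. If $t\in\Sigma_j$, together they say that $t=p_j(t')$. □

We reduce from the following problem. Let $H$ be a rectangular grid with every edge subdivided once, drawn in $\mathbb Z^2$ with unit edges directed rightwards or upwards. Every bounded face of $H$ has eight edges. Each edge $e$ carries a subset $D_e$ of $\mathbb Z_3$, which is either $\{0\}$ or $\{1,2\}$. A *solution* is a map $z:V(H)\to\mathbb Z_3$ with $z_v-z_u\in D_e$ for every edge $e=(u,v)$.

**Lemma 8.** *It is NP-hard to decide whether $H$ has a solution.*

*Proof.* Deciding 3-colorability of planar graphs of maximum degree 4 is NP-hard [12]. Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths [20].

On each path, mark one grid edge "unequal" and the rest "equal". Mark all remaining grid edges "free". Now subdivide. The two halves of an equal edge receive $\{0\},\{0\}$, those of an unequal edge receive $\{0\},\{1,2\}$, and those of a free edge receive $\{1,2\},\{1,2\}$. The possible differences across the whole edge are $\{0\}$, $\{1,2\}$ and $\mathbb Z_3$ respectively. So a solution exists exactly when the planar graph is 3-colorable. □

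We need a standard fact on expanders. There is an absolute $\kappa\in(0,1]$ such that for every $k$ there are permutations $\pi_0,\pi_1,\pi_2$ of $[k]=\{1,\dots,k\}$ with
$$\sum_{s\in\mathbb Z_3}|\pi_s(U)\setminus U|\ \ge\ \kappa\min\{|U|,\,k-|U|\}\qquad\text{for all } U\subseteq[k]. \tag{2}$$
For large $k$, random permutations have this property by their spectral gap [10]. A cyclic shift handles the finitely many other values of $k$. Since $k$ is fixed, existence is all we need.

Identify Σ with $[k]\times\mathbb Z_3$ in any way. Let $\pi_{s,2}=\pi_s$, and let $\pi_{s,0}$ and $\pi_{s,1}$ be the identity. For each edge $e$ of $H$, define a set of label triples
$$\Theta_e=\Big\{\big((i,s),\ (i,s+x),\ (\pi_{s,x}(i),s)\big):\ i\in[k],\ s\in\mathbb Z_3,\ x\in D_e\Big\}.$$
We call $x$ the *difference* of the triple. For fixed $x$, each of the three entries is a bijective function of $(i,s)$. As $|D_e|\le2$, the three projections of $\Theta_e$ to pairs of entries are thin.

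These projections determine $\Theta_e$. Indeed, suppose that all three pairs of a triple lie in the respective projections. Its first two entries are then $(i,s)$ and $(i,s+x)$ with $x\in D_e$. Comparison with the first entry shows that the third has the form $(i',s)$. Comparison with the second entry then gives $i'=\pi_{s,x}(i)$.

The graph $G_H$ is built in three steps.

1. For each vertex $u$ of $H$, place a ring $R_u$ on the square $60u+[0,30]^2$.
2. For each horizontal edge $e=(u,v)$, place a ring $R_e$ on $60u+[40,50]\times[0,14]$. At heights $2,4,\dots,12$ above $60u$, place six bridges from $R_u$ to $R_e$ and six from $R_e$ to $R_v$. At heights $18,20,\dots,28$, place six bridges from $R_u$ to $R_v$. For vertical edges, exchange the two coordinates.
3. Choose the bridge functions by Lemma 7 to enforce the three projections of $\Theta_e$, whose entries are read as the labels on $R_u,R_v,R_e$.

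In this layout, the only struts are those along rings and bridges, and no joint lies on two bridges. By Lemma 1, $G_H$ is a UDG computable in polynomial time.

The *block* of $e=(u,v)$ consists of $R_u,R_v,R_e$ and the eighteen bridges between them. It has at most $J$ joints, where $J$ is an absolute constant. By Lemmas 6 and 7, every transversal of the block has a single label on each of its three rings, and these labels form a triple of $\Theta_e$.

**Lemma 9.** *If $H$ has a solution, then $G_H$ is λ-colorable.*

*Proof.* Let $z$ be a solution, and use the colors $(i,s)\in[k]\times\mathbb Z_3$. The color $(i,s)$ takes the label $(i,s+z_u)$ on $R_u$. For $e=(u,v)$, it takes the label $(\pi_{s+z_u,\,z_v-z_u}(i),\ s+z_u)$ on $R_e$. At the interior joints of a bridge, it takes its label on the ring where the bridge starts.

At each joint this is a bijection from colors to labels. On each block, the three ring labels of a color form a triple of $\Theta_e$. So every color class is independent by Lemmas 6 and 7. □

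For the converse, fix a coloring of $G_H$ that uses at most $\lambda+y$ colors. A color is *full* on $e$ if it appears in every cluster of the block of $e$. It then determines a triple of $\Theta_e$, and hence a difference. Different edges may have different full colors. The next lemma shows that almost all colors nevertheless agree on each edge, with an error that does not depend on the size of $H$.

**Lemma 10.** *For every edge $e$, there is $x_e\in D_e$ such that all but at most $13Jy/\kappa$ colors are full on $e$ with difference $x_e$.*

*Proof.* Let $e=(u,v)$. Each cluster is a clique of size λ, so it misses at most $y$ colors. Hence at most $Jy$ colors are not full on $e$. Distinct full colors have distinct labels on each ring of the block.

Fix one cluster of $R_u$. Call $i\in[k]$ *good* if the three vertices with labels $(i,s)$ in this cluster all have full colors. At most $Jy$ indices are not good. The three colors of a good index $i$ have distinct labels of the form $(i,\cdot)$ on $R_v$, so they define a permutation of $\mathbb Z_3$. If $D_e=\{0\}$, this is the identity. If $D_e=\{1,2\}$, it has no fixed point and is therefore a rotation. In both cases the three colors have the same difference. Let $U_x$ be the set of good indices with difference $x$.

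If $D_e=\{0\}$, put $x_e=0$. Otherwise, suppose that $i\in U_2$ and $i'=\pi_s(i)\in U_1$. The two distinct colors with labels $(i,s)$ and $(i',s)$ on $R_u$ would then both have the label $(i',s)$ on $R_e$, which is impossible. Thus $\pi_s(U_2)\setminus U_2$ contains no good index, and (2) gives
$$\min\{|U_1|,|U_2|\}\le\min\{k-|U_2|,\,|U_2|\}\le 3Jy/\kappa .$$
Let $x_e$ be the index of the larger of $U_1$ and $U_2$.

In either case, at least $3(k-Jy-3Jy/\kappa)$ colors are full with difference $x_e$. The number of remaining colors is at most $y+3Jy+9Jy/\kappa\le13Jy/\kappa$. □

**Lemma 11.** *Let $\delta_0=\kappa/(105J)$. If $\chi(G_H)\le(1+\delta_0)\lambda$, then $H$ has a solution.*

*Proof.* Apply Lemma 10 with $y=\delta_0\lambda$, and consider a bounded face of $H$. Its eight edges exclude at most $104Jy/\kappa<\lambda$ colors, while at least λ colors are used. So some color is full with difference $x_e$ on all eight edges.

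This color has one label $(i_u,s_u)$ on the ring of each vertex $u$ of the face, and $s_v-s_u=x_e$ for each edge $e=(u,v)$ of the face. The signed sum of the $x_e$ around the face is therefore 0. The bounded faces generate all cycles of $H$, so the signed sum around every cycle is 0. Hence there is $z:V(H)\to\mathbb Z_3$ with $z_v-z_u=x_e\in D_e$ for every edge. □

**Theorem 3.** *There is an absolute constant $\delta>0$ such that, for every fixed $\lambda\ge3$, it is NP-hard to distinguish UDGs with $\chi\le\lambda$ from UDGs with $\chi>(1+\delta)\lambda$. In particular, coloring UDGs has no asymptotic PTAS unless P = NP.*

*Proof.* Put $\delta=\delta_0/8$. If $\lambda<8/\delta_0$, then $\delta\lambda<1$, and the claim is the NP-hardness of λ-colorability [13]. Otherwise, apply Lemmas 8, 9 and 11 with $k=\lfloor\lambda/3\rfloor$. We have $3k\le\lambda$ and
$$(1+\delta_0)\,3k\ge(1+\delta_0)(\lambda-2)\ge(1+\delta)\lambda .$$
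Finally, an algorithm using at most $(1+\delta/2)\chi+C$ colors would distinguish the two cases for any fixed $\lambda\ge\max\{3,2C/\delta\}$. □

Thus, unless P = NP, the number of colors achievable in polynomial time on λ-colorable UDGs lies between $(1+\delta)\lambda$ and $2\lambda$ for every fixed $\lambda\ge3$.

## 5 Approximation Scheme for Logarithmically Many Colors

Fix $\rho\in(0,1]$. A graph on given points of the plane is *ρ-local* if points at distance at most ρ are adjacent and points at distance more than 1 are not. UDGs are the case $\rho=1$. The algorithm below combines color-coding [1] with shifting [14].

**Lemma 12.** *In an $n$-vertex graph with independence number at most α, **λ-MWCS** can be solved exactly in time $2^{O(\alpha\lambda)}n^{O(\alpha)}$.*

*Proof.* Put $q=\alpha\lambda$, and list all $n^{O(\alpha)}$ independent sets. By [1], we can construct in time $2^{O(q)}n^{O(1)}$ a family of maps $f:V\to[q]$ such that every set of at most $q$ vertices is mapped injectively by some member.

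For each $f$ and each $Z\subseteq[q]$, let $W_1(Z)$ be the largest weight of an independent set $I$ with $f(I)\subseteq Z$. Then compute
$$W_{j+1}(Z)=\max_{Z'\subseteq Z}\big(W_1(Z')+W_j(Z\setminus Z')\big).$$
The value $W_\lambda([q])$ is always the weight of a union of λ disjoint independent sets. An optimal set has at most $q$ vertices, and $W_\lambda([q])$ equals its weight whenever $f$ is injective on it. □

**Theorem 4.** *For fixed ρ and $0<\varepsilon<1$, a λ-colorable set of weight at least $1-\varepsilon$ times the optimum can be found in a ρ-local graph in time $2^{O(\lambda/\varepsilon^2)}n^{O(1/\varepsilon^2)}$. This is a PTAS when $\lambda=O(\log n)$.*

*Proof.* Let $L=\lceil2/\varepsilon\rceil$. For each residue $r$ modulo $L$, delete the points $(x,y)$ with $\lfloor x\rfloor\equiv r$ or $\lfloor y\rfloor\equiv r$. Each point is deleted for at most two residues, so some residue loses at most an ε fraction of the optimum.

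The remaining points lie in squares of side $L-1$, with no edges between different squares. Each square has independence number $O(L^2/\rho^2)$. Solve each square by Lemma 12, take the union, and output the best union over all residues. □

The reduction of Section 3 uses only linearly many colors, and this gives a matching lower bound.

**Theorem 5.** *Assume Gap-ETH, and let $\Lambda(n)/\log n\to\infty$. Then **λ-MWCS** has no PTAS on $n$-vertex UDGs with $\lambda\le\Lambda(n)$, even with unit weights.*

*Proof.* Let $D,\varepsilon_0,\gamma_0$ be the constants of Gap-ETH. Suppose that a PTAS with $\varepsilon=\varepsilon_0/(54D)$ runs in time $O(n^C)$ on instances with coordinates of $O(\log n)$ bits, where $C\ge2$. Given a formula φ with $m$ clauses, put $n=\lceil2^{\gamma_0m/C}\rceil$ and $\lambda=6m$. For large $m$, we have $\lambda\le\Lambda(n)$ and $n\ge9\lambda$.

Add to $G_\varphi$ a distant clique of $n-8\lambda$ points. If φ is satisfiable, the optimum is $9\lambda$ by Lemma 4. If every assignment violates more than $\varepsilon_0m$ clauses, then by Lemma 5 the optimum is less than $9\lambda-\varepsilon_0m/D=(1-\varepsilon)9\lambda$. The PTAS distinguishes these cases in time $O(2^{\gamma_0m})$, a contradiction. □

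## 6 Applications

We follow the protocol interference model as set out in [21]. There are $n$ weighted, node-disjoint communication requests in the plane. All interference radii equal 1, and there are two modes.

- *Unidirectional mode.* Each request has length at most $1/c$ for a fixed $c>1$. Two requests conflict when the receiver of one is within distance 1 of the sender of the other.
- *Bidirectional mode.* Each request has length at most 1. Two requests conflict when an endpoint of one is within distance 1 of an endpoint of the other.

A set of requests can be served simultaneously on λ channels, or in λ time slots on one channel, exactly when it is λ-colorable in the conflict graph.

Every UDG is a conflict graph in both modes. To see this, shrink the point set slightly so that the graph is unchanged and no distance equals 1. Then replace each point by a sufficiently short request. Coordinates of polynomial length suffice.

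In the other direction, represent each request by its sender, or by either endpoint in the bidirectional mode. Conflicting requests have representatives within distance 3. Two requests must conflict if their representatives are within distance $1-1/c$ in the unidirectional mode, or within distance 1 in the bidirectional mode. After scaling by $1/3$, the conflict graph is therefore ρ-local for a constant ρ.

The following conclusions hold in both modes.

- **Selecting requests on many channels.** When the number of channels is part of the input, maximizing the weight of simultaneous requests has no PTAS unless P = NP. This holds with unit weights in a $4\times h$ region, for any fixed $h>\sqrt3/2$ (Theorem 1).
- **Selecting requests on few channels.** With $O(\log n)$ channels there is a PTAS (Theorem 4). Under Gap-ETH, there is none for any bound on the number of channels that grows faster than $\log n$ (Theorem 5).
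- **Shortest schedules.** Suppose that each request needs one slot on a single channel. For every fixed $\lambda\ge3$, it is NP-hard to distinguish instances that can be served in λ slots from those that need more than $(1+\delta)\lambda$ slots (Theorem 3).
- **Preemption.** There are instances with arbitrarily long optimal schedules in which the best slotted schedule is at least $384/383$ times as long as the best preemptive one (Theorem 2).
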